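# The complexity of optimal moral graph triangulation with few marriages

Claude

*Autonomous unpublished manuscript*

## Abstract

Moralizing a Bayesian network adds an edge, or *marriage*, between any two non-adjacent parents of a node. A network that needs no marriage is already triangulated, whereas optimal triangulation of an arbitrary moral graph is NP-complete. This paper determines how the difficulty grows with the number $k$ of marriages, when the input is an $n$-node network without its probability tables. The minimum fill-in problem and the total states problem for binary variables can be solved in time $n^{O(k)}$. We prove that both are W[$t$]-hard for every $t$, and that under the Exponential Time Hypothesis neither can be solved in time $F(k)n^{o(k)}$ for any computable $F$. The lower bound does not extend to treewidth, which we show to be fixed-parameter tractable in $k$.

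## 1 Introduction

The junction tree method of Lauritzen and Spiegelhalter (1988) prepares a Bayesian network for exact inference by adding edges twice. Moralization first joins unmarried parents in the directed acyclic graph (DAG) and forgets directions. Triangulation then makes the result chordal. The second step involves choices, which are usually judged by one of three measures:

- **minimum fill-in:** the number of added edges should be at most $\lambda$;
- **treewidth:** no clique should have more than $w$ nodes;
- **total states:** the sum of $2^{|C|}$ over the maximal cliques $C$ should be at most $\delta$. Variables are binary throughout this paper.

Hardness for general graphs goes back to Yannakakis (1981), Arnborg et al. (1987) and Wen (1990); see also Bodlaender and Fomin (2005). Li, Allison and Korb (2019) pointed out that the graphs in the three original reductions are not moral, and made them moral by saturating nodes. The DAGs behind their instances need polynomially many marriages. With no marriage, on the other hand, the moral graph is chordal and all three problems are trivial. This raises the question of how few marriages suffice for hardness.

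To our knowledge, earlier work does not answer it. The lower bounds of Cao and Sandeep (2017) do not restrict the marriages. Korhonen (2020) computes treewidth and fill-in in time exponential in the number of non-root nodes, but this number is unbounded even without marriages. The closest result is by Mancini (2010), who showed that both problems are fixed-parameter tractable for *split* graphs with $k$ extra edges, while fill-in is NP-complete for split graphs with one extra vertex.

This paper shows that the number of marriages separates the three measures. Under the Exponential Time Hypothesis (ETH), the best exponent of $n$ for fill-in and for total states is $\Theta(k)$. For treewidth it is a constant. The same separation of fill-in from treewidth follows for *chordal* graphs with $k$ extra edges. Section 2 describes the structure of moral graphs with few marriages. Section 3 proves a common upper bound and then treats each problem in turn.

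## 2 Preliminary

We write $X+x$ for $X\cup\{x\}$, and $N(C)$ for the vertices outside $C$ that have a neighbour in $C$. The *Helly property* says that pairwise intersecting subtrees of a tree have a common node. It implies that each clique lies in a bag of every tree decomposition. The *cost* of a tree decomposition is the sum of $2^{|B|}$ over its bags $B$. The minimum cost equals the minimum total states.

A set function $f$ is *submodular* if $f(X\cap Y)+f(X\cup Y)\le f(X)+f(Y)$. Among the sets between two given nested sets, such a function has a unique smallest minimizer, which can be found in polynomial time (Grötschel et al., 1981).

**Definition 2.1.** A **marriage** of a DAG is a pair of non-adjacent nodes with a common child.

From now on, $D$ is a DAG with $n$ nodes and $k\ge1$ marriages, and $G$ is its moral graph. The set of married nodes is $U$, and $u=|U|\le2k$.

**Lemma 2.1** (Yannakakis, 1981). *A graph whose vertices are partitioned into two cliques $P$ and $Q$ is chordal if and only if the sets $N(p)\cap Q$, $p\in P$, are nested.*

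**Definition 2.2.** A **model** of an induced subgraph $G_0$ of $G$ is a connected graph $\Gamma$, whose vertices are called *points*, together with a possibly empty clique $B_x$ of $G_0$, called a *bag*, for each point $x$. It must satisfy the following conditions.

- **M1.** Every edge of $G_0$ lies in a bag. For every vertex $v$, the set $\Gamma_v=\{x\mid v\in B_x\}$ is non-empty and connected.
- **M2.** Adjacent points have nested bags.
- **M3.** $\Gamma$ has an induced tree $T$ such that all bags outside $T$ are subsets of $U$.
- **M4.** Some points are marked *special*. They include the points outside $T$, their neighbours, and the points whose degree in $T$ is not two. A *segment* is a path of $T$ with special ends and a non-empty interior of non-special points. Each $\Gamma_v$ meets each segment in a subpath, possibly empty.

For a set $X$ of points let $B(X)=\bigcup_{x\in X}B_x$. For a set $C$ of vertices let $\Gamma_C=\bigcup_{v\in C}\Gamma_v$.

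**Lemma 2.2.** *In polynomial time one can obtain from $G$, by repeatedly deleting simplicial vertices, a graph $G_0$ and a model of it with $O(n)$ points, $O(k)$ special points and $O(k)$ segments.*

*Proof.* Choose a common child for each marriage. Let $A$ consist of these children and their ancestors, so that $U\subseteq A$. Delete the other nodes in reverse topological order. When a node is deleted, its remaining neighbours are its parents, so it is simplicial. What remains is $G_0=G[A]$, the moral graph of $D[A]$.

Fix a topological order and let $\pi(x)$ be the last parent of $x$. Make each $x\in A$ a point whose bag consists of $x$ and its parents. Hang $x$ below $\pi(x)$ through a middle point with bag $B_x\cap B_{\pi(x)}$. Hang the parentless nodes below a root with an empty bag. This is the tree $T$.

Consider a component of the points of $T$ whose bags contain $v$, and let $x$ be its top. Either $x=v$, or $v$ and $\pi(x)$ are non-adjacent parents of $x$ and so both lie in $U$. Hence there is only one component when $v\notin U$. For each $v\in U$, add a point with bag $\{v\}$ adjacent to the tops of all its components. This gives M1–M3.

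Mark as special the root, the points of degree other than two in $T$, and all points within distance two of an added point. Segments then run downwards in $T$, and none contains a top belonging to a vertex of $U$. This gives M4.

Suppose that $x\notin U$ has a child in $D[A]$, and let $y$ be its first child. A later parent of $y$ would be adjacent to $x$, and hence would be an earlier child of $x$. So $\pi(y)=x$. It follows that $T$ has at most $3k$ leaves below its root. Thus $O(k)$ points have degree other than two, and any $j$ points have $O(j+k)$ neighbours in $T$. The tops belonging to vertices of $U$ lie within distance two of $U$ in $T$, so there are $O(k)$ special points. As $T$ is a tree, there are fewer segments than special points. ∎

## 3 Optimal triangulation with few marriages

A *minimal separator* of a graph is a set $S$ whose removal leaves two components $C,C'$ with $N(C)=N(C')=S$. The following count adapts an argument of Fomin, Golovach and Raymond (2020) for $H$-graphs.

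**Lemma 3.1.** *$G$ has $n^{O(k)}$ minimal separators.*

*Proof.* In $G_0$ we have $C\cup S=B(\Gamma_C)$, and $C'$ is a component of $G_0-B(\Gamma_C)$. So the connected set $\Gamma_C$ leaves at most $n$ choices for $S$. A connected set of points either lies in the interior of one segment, or is determined by its special points together with a prefix and a suffix of each segment. There are $n^{O(k)}$ such sets.

A simplicial vertex $v$ lies in no minimal separator, and each minimal separator other than $N(v)$ remains one when $v$ is deleted. Restoring the deleted vertices therefore adds at most $n$ separators. ∎

**Theorem 3.1.** *For moral graphs of DAGs with $k$ marriages, all three problems can be solved in time $n^{O(k)}$.*

*Proof.* Treewidth and minimum fill-in can be computed in time polynomial in $n$ and the number of minimal separators (Bouchitté and Todinca, 2001, 2002). So can the minimum cost of a tree decomposition (Bodlaender and Fomin, 2005). ∎

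Both lower bounds start from the following problem.

**SAFE PATH**
INSTANCE: Integers $r\ge2$ and $m\ge1$ in unary, and $h$ patterns, each prescribing at most three coordinates of a vector in $\{0,\dots,m\}^r$. Neither $(0,\dots,0)$ nor $(m,\dots,m)$ matches a pattern.
QUESTION: Can one go from $(0,\dots,0)$ to $(m,\dots,m)$, raising one coordinate by one at each step, without ever matching a pattern?

**Lemma 3.2.** *With parameter $r$, SAFE PATH is W[$t$]-hard for every $t$. Under ETH, instances of size $N$ cannot be solved in time $F(r)N^{o(r)}$ for any computable $F$.*

*Proof.* The first coordinate serves as a clock. Given a graph on $\{0,\dots,m\}$ with $m\ge2$, forbid $(x_1,x_i,x_j)=(1,a,b)$ whenever $2\le i<j\le r$ and $ab$ is not an edge, including when $a=b$. A safe path exists exactly when the graph has a clique of size $r-1$. Under ETH, this cannot be decided in time $F(r)m^{o(r)}$ (Chen et al., 2006).

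For the first claim we use ACCEPTING NNCCM. It has counters that start at zero, a bound $m_0$ in unary, and a sequence of $h_0$ checks. Before each check, the counters may be raised to any values up to $m_0$. Each check rejects one specified pair of values of two specified counters. Deciding whether all checks can be passed is XNLP-complete, and hence W[$t$]-hard for every $t$, with the number of counters as parameter (Bodlaender et al., 2021).

Add a clock and put $m=\max(m_0,2h_0)$. At clock value $2j-1$, forbid the pair rejected by check $j$ and all counter values above $m_0$. An accepting run gives a safe path that raises the counters only at even clock values. A safe path gives an accepting run by reading the counters when the clock first reaches each value $2j-1$. ∎

### 3.1 Minimum fill-in

As in Yannakakis (1981), the relevant triangulations will correspond to orderings of one side of a bipartite graph. Here that side consists of only $r$ chains, so $r$ marriages suffice to tie it together. Saturated nodes, which Li et al. (2019) used to obtain morality, will force it to become a clique.

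Let $Q=\{q_{i,j}\mid 1\le i\le r,\ 1\le j\le m\}$ and $\nu=rm$. Identify a vector $x$ with the *ideal* $X=\{q_{i,j}\mid j\le x_i\}$. A *path* is then a chain of ideals $X_0\subset\dots\subset X_\nu$ with $|X_t|=t$. Let $g(X)$ be the number of patterns that $X$ matches.

The indicator of $x_i=a$ is $[q_{i,a}\in X]-[q_{i,a+1}\in X]$, where the first term is $1$ if $a=0$ and the second is $0$ if $a=m$. Multiplying out each pattern gives
$$g(X)=\sum_{A\subseteq X,\ 1\le|A|\le3}\gamma_A$$
for integers $\gamma_A$ with $|\gamma_A|\le h$. There is no constant term, because $g(\emptyset)=0$.

These coefficients have both signs, but numbers of nodes cannot be negative. We therefore shift all coefficients by the same amount. This changes the sum by a function of $|X|$ alone, which affects all paths equally. Put
$$L=(\nu+3r)^2,\qquad M=Lh+3,\qquad \rho(t)=M\left[\tbinom t1+\tbinom t2+\tbinom t3\right],$$
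and build a DAG by the following steps.

- **S1.** For each $A\subseteq Q$ with $1\le|A|\le3$, create $M-L\gamma_A$ nodes $p$, and let $I(p)$ be the smallest ideal containing $A$. These nodes form $P_0$.
- **S2.** Create a set $Z$ of $\nu\rho(\nu)+L$ nodes $p$ with $I(p)=Q$. Put a complete DAG on $P=P_0\cup Z$.
- **S3.** Give $q_{i,j}$ the parents $q_{i,1},\dots,q_{i,j-1}$ and all $p\in P$ with $q_{i,j}\in I(p)$.
- **S4.** For each $i$, create two *tips* $a_i\to a_i'$, both children of $q_{i,1},\dots,q_{i,m}$. Create a sink $s_i$ with parents $a_i'$ and $a_{i+1}$, where $a_{r+1}=a_1$.

The construction takes polynomial time. Let $G$ be its moral graph. Let $W$ consist of $Q$, the tips and the sinks, so that $L=|W|^2$.

**Lemma 3.3.** *The DAG has exactly $r$ marriages, and every ideal $X$ satisfies*
$$|\{p\in P_0\mid I(p)\not\subseteq X\}|=\rho(\nu)-\rho(|X|)+Lg(X).\tag{1}$$

*Proof.* Each $I(p)$ is an ideal, so the parents of $q_{i,j}$ are pairwise adjacent. The same holds for the parents of the tips and of the nodes of $P$. The marriages are therefore the pairs $a_i'a_{i+1}$. By S1, exactly $\rho(|X|)-Lg(X)$ nodes of $P_0$ have $I(p)\subseteq X$. Taking $X=Q$ gives $|P_0|=\rho(\nu)$, and (1) follows. ∎

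A path defines a triangulation of $G$: make $W$ a clique, and join each $p\in P$ to all of the first $X_t$ that contains $I(p)$. The result is chordal by Lemma 2.1. The number of neighbours of $p$ in $Q$ equals the number of indices $t<\nu$ with $I(p)\not\subseteq X_t$. By (1), the number of fill-in edges between $P_0$ and $Q$ is
$$\lambda_0+L\sum_{t<\nu}g(X_t),\qquad\text{where }\lambda_0=\sum_{t<\nu}[\rho(\nu)-\rho(t)]-\sum_{p\in P_0}|I(p)|.\tag{2}$$

**Lemma 3.4.** *A safe path exists if and only if $G$ can be triangulated with at most $\lambda=\lambda_0+L-1$ edges.*

*Proof.* The triangulation of a safe path adds $\lambda_0$ edges between $P_0$ and $Q$, fewer than $L$ edges inside $W$, and no others.

Conversely, let $H$ be a triangulation with at most $\lambda$ fill-in edges. Since $Z$ is a clique and $|Z|>\lambda$, some $z\in Z$ is incident to no fill-in edge. Suppose that $q,q'\in Q$ are non-adjacent in $H$. The tips form a cycle, so $H$ has a path from $q$ to $q'$ whose interior consists of tips. A shortest such path forms a chordless cycle with $z$, which is impossible. Hence $Q$ is a clique of $H$.

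By Lemma 2.1, the sets $N_H(p)\cap Q$ are nested. Replace each by the largest ideal inside it, which still contains $I(p)$. These ideals are nested, so they extend to a path. Between $P_0$ and $Q$, the triangulation of this path uses only edges of $H$. So (2) is at most $\lambda_0+L-1$, and $g$ vanishes along the path. ∎

**Theorem 3.2.** *Parameterized by the number $k$ of marriages of a given DAG, the minimum fill-in problem for its moral graph is W[$t$]-hard for every $t$. Under ETH it cannot be solved in time $F(k)n^{o(k)}$ for any computable $F$.*

*Proof.* The transformation is polynomial and has $k=r$. Apply Lemmas 3.2 and 3.4. ∎

### 3.2 Treewidth

This subsection shows that Theorem 3.2 has no counterpart for treewidth. It is independent of the construction above.

The treewidth of $G$ is the maximum of the treewidth of $G_0$ and the degrees of the simplicial vertices at their deletion. So it suffices to decide whether $G_0$ has a tree decomposition with bags of size at most $w$. We may assume that all bags of the model $\Gamma$ have size at most $w$, since they are cliques.

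The plan is to cut $\Gamma$ at one point after another. A region whose boundary is well below $w$ can be discarded, so fewer than $u$ boundary sizes matter. This will leave a number of candidate cuts that depends only on $k$.

For a set $R$ of points, let $\partial R$ be its neighbourhood in $\Gamma$. Put
$$b(X)=|B(X)|,\qquad f(R)=b(\partial R),\qquad e(R,x)=|B_x\setminus B(\partial R)|\quad(x\in R).$$
By M1, $v\in B(\partial R)$ exactly when $\Gamma_v$ meets $R\cup\partial R$ and is not contained in $R$. The contribution of $v$ to $f$ is thus $[\Gamma_v\cap(R\cup\partial R)\ne\emptyset]-[\Gamma_v\subseteq R]$, which is submodular. So $f$ is submodular. Also, $e(R,x)$ counts the $v\in B_x$ with $\Gamma_v\subseteq R$, so it cannot grow when $R$ shrinks. Passing from a set to one of its components cannot increase $f$.

Fix a point $\kappa\in T$, mark it special, and root $T$ at $\kappa$. The algorithm will try every $\kappa$. All sets $R$ below avoid $\kappa$.

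**Definition 3.1.** A set $R$ is **small** if some $Y$ with $R\cap T\subseteq Y\subseteq T-\kappa$ has $|B(\partial Y)\cup U|\le w$.

Smallness can be tested by submodular minimization. It is preserved by taking subsets, and by adding descendants of a point of $R\cap T$.

**Lemma 3.5.** *Suppose that $R$ is not small.*

*(a) $f(R)>w-u$.*

*(b) Let $R$ contain the upper end $a$ of a segment, and let $X\supseteq\partial R$ have $b(X)\le w$. Then the points of $X$ interior to this segment have, in total, fewer than $u$ vertices outside $B_a$ in their bags.*

*Proof.* For (a), take $Y=R\cap T$, so that $B(\partial Y)\subseteq B(\partial R)\cup U$. For (b), add the descendants of $a$ to $Y$. The inclusion still holds. Each counted vertex $v\notin U$ has $\Gamma_v\subseteq Y$, so $v\notin B(\partial Y)$. If $j$ vertices are counted, then $w<|B(\partial Y)\cup U|\le w-j+u$. ∎

**Definition 3.2.** The **won** sets form the least family of connected sets, including the empty set, that contains $R$ whenever one of the following holds:

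1. $R$ is small;
2. $R$ is contained in a won set that lies in the interior of a segment;
3. $R$ has a **winning move**, meaning a point $x\in R$ such that $b(\partial R+x)\le w$ and all components of $R-x$ are won.

For a set in the interior of a segment, these rules refer only to other such sets. There are polynomially many, so the won ones can be tabulated in polynomial time.

Induction on $|X\cap R|$ gives the following fact for connected $R$.

$(*)$ If $X\supseteq\partial R$, $b(X)\le w$ and all components of $R\setminus X$ are won, then $R$ is won and every point of $X\cap R$ is a winning move.

**Lemma 3.6.** *If $G_0$ has treewidth less than $w$, then for every $\kappa$ all components of $\Gamma-\kappa$ are won. Otherwise there are a point $\kappa$ and a family of **big** sets, closed under supersets, such that:*

- *some component of $\Gamma-\kappa$ is big;*
- *if $R$ is big, $x\in R$ and $b(\partial R+x)\le w$, then a component of $R-x$ is big;*
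- *no won set is big.*

*Proof.* Take a tree decomposition with bags of size at most $w$. Let $\mathcal T_x$ be the subtree of nodes whose bags contain $B_x$. We show by induction on $|R|$ that a connected set $R$ is won if the subtrees $\mathcal T_y$, $y\in\partial R$, have a common node. By M2, $\bigcup_{x\in R}\mathcal T_x$ is a subtree that meets each of them. The Helly property gives a bag containing $B(\partial R+x)$ for some $x\in R$. The components of $R-x$ are won by induction, so $R$ is won.

If the treewidth is at least $w$, then $G_0$ has a *bramble* that no $w$ vertices hit (Seymour and Thomas, 1993). This is a family of connected vertex sets $K$, any two of which intersect or are joined by an edge. The sets $\Gamma_K$ are connected and pairwise intersecting. Call a set of points big if it contains one of them. The members $K$ that avoid $U$ give subtrees of $T$. Choose $\kappa\in T$ common to all these subtrees.

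A member avoiding $B_\kappa$ gives the first property. If $K$ avoids $B(\partial R+x)$ and $R$ is big, then $\Gamma_K$ meets $R$ and lies in $R-x$. This gives the second.

If $Y$ witnesses that $R$ is small, take $K$ avoiding $B(\partial Y)\cup U$. The subtree $\Gamma_K$ contains $\kappa$ and avoids $\partial Y$, so it misses $R$. Hence $R$ is not big. The third property follows by induction over Definition 3.2. ∎

Statements about big sets refer to this $\kappa$ and this family, when they exist. The algorithm never computes them.

Say that $R'\subseteq R$ **dominates** $R$ if $R'$ minimizes $f$ among the sets between $R'$ and $R$. Submodularity then gives
$$f(Y\cap R')\le f(Y)\qquad\text{for all }Y\subseteq R.\tag{3}$$
The next lemma is a standard uncrossing argument, like the commitment lemma of Tamaki (2011).

**Lemma 3.7.** *A connected set $R'$ that dominates a won set $R$ is won.*

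*Proof.* We show by induction on $|Y|$ that, for every won $Y\subseteq R$, each component $Y'$ of $Y\cap R'$ is won. This is clear if $Y$ is small or has no special point. Otherwise $Y$ has a winning move $x$, and all components of $(Y-x)\cap R'$ are won by induction. This settles the case $x\notin Y'$. If $x\in Y'$, then (3) gives $f(Y')+e(Y',x)\le f(Y)+e(Y,x)\le w$, so $x$ is a winning move of $Y'$. ∎

**Cutting a segment for the first time.** Number the points of a segment $0,1,\dots,\ell+1$, going away from $\kappa$. For $0\le p\le q\le\ell$ put
$$N_p=B_p\setminus B_0,\quad \iota(p)=|N_p|,\quad d(p)=|N_p\cap B_{\ell+1}|,\quad c(p,q)=|N_p\cup N_q|.$$
By M4, as $p$ increases, $B_p\cap B_0$ shrinks and $N_p\cap B_{\ell+1}$ grows. Also $N_p\cap N_q\subseteq N_y$ for $p\le y\le q$, so
$$\iota(y)\le\iota(p)\Rightarrow c(y,q)\le c(p,q),\qquad \iota(y)\le\iota(q)\Rightarrow c(p,y)\le c(p,q).\tag{4}$$
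Let $X$ contain no interior point of the segment. A vertex of $N_p\cup N_q$ can reach a bag of $X$ only through $\ell+1$. Hence
$$b(X+p+q)=|B(X)\cup(B_p\cap B_0)|+c(p,q)-|N_q\cap B_{\ell+1}\cap B(X)|.$$
Comparing the three terms shows that, for $p'\le q'\le\ell$,
$$p'\ge p,\ \ d(q')\ge d(q),\ \ c(p',q')\le c(p,q)\ \Longrightarrow\ b(X+p'+q')\le b(X+p+q).\tag{5}$$
In particular, $b(X+p')\le b(X+p)$ if $p'\ge p$ and $\iota(p')\le\iota(p)$.

A *$(c_0,d_0)$-hop* is a pair $y<y'$ in $[0,\ell]$ such that $c(y,y')\le c_0$, $d(y')\ge d_0$, and the points strictly between them form a won set. Let $\phi_{c_0,d_0,\theta}(q)$ be the last point with $\iota\le\theta$ that can be reached from $q$ by one or more such hops, if there is one.

**Definition 3.3.** The **canonical** points are the special points, the last point of $[0,\ell]$ with $\iota\le\theta$ for each segment and each $0\le\theta<u$, and all points obtained from these by repeatedly applying maps $\phi_{c_0,d_0,\theta}$ with $0\le c_0,d_0,\theta<u$.

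Canonical points can be computed in polynomial time. The bound on their number is in the spirit of the typical sequences of Bodlaender and Kloks (1996).

**Lemma 3.8.** *The number of canonical points is bounded by a computable function of $k$.*

*Proof.* Consider $q_0<\dots<q_N$ in one segment, where step $i$ applies one of the maps to $q_{i-1}$. Suppose that steps $i<j$ use the same $c_0$ and $\theta$, and that no step between them uses a larger $c_0$. Since $d$ is non-decreasing, all hops from $q_i$ to $q_j$ are allowed in step $i$. That step would then have reached $q_j$ or beyond, a contradiction.

So in any run of consecutive steps, the largest $c_0$ occurs at most $u$ times. Induction on this largest value gives $N<(u+1)^u$. There are $O(k)$ segments, each with at most $u+1$ starting points and $u^3$ maps. ∎

**Lemma 3.9.** *Let a won set $R$ contain the points $0,\dots,p-1$ of a segment and none of $p,\dots,\ell+1$, where $1\le p\le\ell$ and $\iota(p)<u$. Let $R[q]$ be $R$ with $1,\dots,p-1$ replaced by $1,\dots,q-1$. Then $R[p^*]$ is won for some canonical $p^*\in[p,\ell]$ that minimizes $\iota$ on $[p,p^*]$.*

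*Proof.* Use induction on $|R|$. The set $X=\partial R-p$ has no interior point of the segment, and $\partial R[q]=X+q$ for $1\le q\le\ell$.

If $R$ is small, let $p^*$ be the last minimizer of $\iota$ on $[p,\ell]$. It is canonical and $R[p^*]$ is small. Otherwise let $x$ be a winning move.

Suppose that $x$ is outside the segment. Apply induction to the component of $R-x$ containing $0$, obtaining $p^*$. The other components are unaffected, so by (5), $x$ is a winning move of $R[p^*]$.

Now suppose that $0\le x<p$. Put $c_0=c(x,p)$ and $d_0=d(p)$. By Lemma 3.5(b), $c_0<u$, and so $d_0,\iota(x)<u$. If $x=0$, let $q=0$. Otherwise apply induction to $R[x]$ and call the resulting point $q$. If $q\ge p$, take $p^*=q$.

If $q<p$, then $(q,p)$ is a $(c_0,d_0)$-hop by (4). We claim that $R[y']$ is won for every $y'$ reachable from $q$ by such hops. Argue along the hops, and let $(y,y')$ be the last one. By (5), $b(X+y+y')\le b(X+x+p)\le w$. The gap between $y$ and $y'$ is won. If $y>0$, the remaining component of $R[y']-y$ is the won set $R[y]$. If $y=0$, then $x=0$ and the remaining components are components of $R-x$. Thus $y$ is a winning move of $R[y']$.

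Let $\theta$ be the least value of $\iota$ at a reachable point of $[p,\ell]$, and put $p^*=\phi_{c_0,d_0,\theta}(q)$. Suppose that some $y\in[p,p^*]$ has $\iota(y)<\theta$. It is not reachable, so it lies strictly inside a hop $(y_1,y_2)$ on the way to $p^*$. Since $\iota(y_2)\ge\theta$, (4) shows that $(y_1,y)$ is a hop. So $y$ is reachable, a contradiction. ∎

Let $R$ be connected and contain a special point. A segment is *whole* in $R$ if $R$ contains it, including both ends. A *tail* of $R$ is a maximal run of points of $R$ in the interior of a segment that is not whole. Each tail hangs from one special point of $R$.

**Lemma 3.10.** *A won set $R$ that contains a special point and is not small has a winning move that is canonical or lies in a tail.*

*Proof.* Consider the sets $X$ that satisfy the hypothesis of $(*)$ and two further conditions: $X\setminus\partial R$ consists of interior points of whole segments, and one component $R'$ of $R\setminus X$ contains all special points of $R$. The set $\partial R$ qualifies. Choose $X$ with $R'$ minimal.

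We have $\partial R\subseteq\partial R'\subseteq X$, and the components of $R\setminus\partial R'$ are won by $(*)$. So we may take $X=\partial R'$. Every point of $R\setminus R'$ descends from a special point of $R'$, so $R'$ is not small. Let $x$ be a winning move of $R'$. By $(*)$ applied to $X+x$, it is also a winning move of $R$.

We are done unless $x$ is interior to a whole segment of $R$. In that case, minimality implies that $x$ separates the special points of $R'$. The segment is therefore whole in $R'$, and $R'-x$ has two components $R_1\ni0$ and $R_2\ni\ell+1$. Lemma 3.5(b) gives $\iota(x)<u$. Apply Lemma 3.9 to $R_1$, obtaining $p^*$.

By (5), $R_2\setminus\{x+1,\dots,p^*\}$ minimizes $f$ among the connected sets between itself and $R_2$. It therefore dominates $R_2$ and is won. Also $b(X+p^*)\le b(X+x)\le w$. By $(*)$ applied to $X+p^*$, the canonical point $p^*$ is a winning move of $R$. ∎

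**Shortening the tails.** The tails can be shortened in $n^{\Theta(k)}$ ways. The next lemma finds a bounded number of them that suffice.

**Lemma 3.11.** *Let $R$ be connected, contain a special point and have $f(R)\le w$. Let $\mathcal L$ be the family of sets obtained from $R$ by shortening tails. For a computable $F$, one can find in time $F(k)n^{O(1)}$ a family $\mathcal F\subseteq\mathcal L$ of at most $F(k)$ sets such that:*

*(a) if $R$ is big, then every member of $\mathcal F$ is big;*

*(b) if $R$ is won, then some member is small or has a canonical winning move outside its tails.*

*Proof.* The family $\mathcal L$ is closed under intersection. A *step* is a triple $(Y,Y',z)$, where $Y'\subseteq Y$ are in $\mathcal L$ and the integer $z$ is its *price*. It is *sound* if $V\cap Y'$ is big for every big $V\in\mathcal L$ with $V\subseteq Y$ and $f(V)+z\le w$. We use two kinds of operators on $\mathcal L$, each with a price $0\le z<u$.

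*Jumps.* A point $x$ in a tail of $Y$ is *eligible* if the part of the tail beyond $x$ is won. Let $Y^x$ be $Y$ without $x$ and that part. In tail $i$, take the eligible $x$ with $e(Y,x)\le z$ that is nearest to the special point, and put $J_{i,z}(Y)=Y^x$. If there is no such point, put $J_{i,z}(Y)=Y$.

When $Y$ shrinks, a point that qualified either disappears or still qualifies. So $J_{i,z}$ preserves inclusion. The step $(Y,J_{i,z}(Y),z)$ is sound by Lemma 3.6, because the discarded part is won.

*Closures.* The algorithm keeps a list of *rules*, initially empty. Each rule is a sound step $(Y,Y',z')$ in which $Y'$ dominates $Y$. It applies to any $V\subseteq Y$ in $\mathcal L$ and replaces it by $V\cap Y'$. Let $C_z(V)$ be the result of applying rules of price at most $z$ until nothing changes.

This result is the largest member of $\mathcal L$ inside $V$ that these rules leave unchanged. So $C_z$ preserves inclusion, and its values can only shrink when rules are added. Each application is a sound step. By (3), $V\cap Y'$ dominates $V$. Hence an application does not increase $f$, and it takes won sets to won sets.

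*The algorithm.* For every word $\alpha$ of at most $(u+1)^2$ operators, compute the result $R_\alpha$ of applying $\alpha$ to $R$. Call $\alpha$ *legal* if each of its operators, of price $z$ say, is applied to a set $Y$ with $f(Y)+z\le w$. Then $f(R_\alpha)\le w$.

Stop if a legal word gives a small set. Otherwise Lemma 3.5(a) gives $0\le w-f(R_\alpha)<u$ for all legal $\alpha$. Call a legal word *settled* if it ends in $C_z$ with $z=w-f(R_\alpha)$. Among the words considered, look for a settled $\alpha$ and a legal extension $\beta$ of it with
$$R_\beta\ne R_\alpha\quad\text{and}\quad f(R_\beta)\le f(R_\alpha).\tag{6}$$
Stop if there is no such pair. Otherwise add the rule described next and repeat. On stopping, output the results of all legal words as $\mathcal F$.

*The new rule.* Split the passage from $Y_0=R_\alpha$ to $Y_N=R_\beta$ into single jumps and rule applications. These are sound steps $(Y_j,Y_{j+1},z_j)$ with $f(Y_j)+z_j\le w$. Let $t$ be the first index for which some set between $Y_t$ and $Y_0$ has value less than $f(Y_0)$. Put $t=N$ if there is none. Let $Y'$ be the smallest minimizer of $f$ between $Y_t$ and $Y_0$.

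By minimality $Y'$ is connected, so it is in $\mathcal L$. It dominates $Y_0$. It differs from $Y_0$, either by the choice of $t$ or by (6). The new rule is $(Y_0,Y',w-f(Y_0))$.

To check that it is sound, take a big $V\subseteq Y_0$ in $\mathcal L$ with $f(V)\le f(Y_0)$. For $j<t$ we have $f(V\cup Y_j)\ge f(Y_0)$, and so
$$f(V\cap Y_j)\le f(V)+f(Y_j)-f(V\cup Y_j)\le f(Y_j).$$
The soundness of the first $t$ steps now shows in turn that $V\cap Y_1,\dots,V\cap Y_t$ are big. Hence $V\cap Y'$ is big. All rules are therefore sound, and (a) follows.

*Running time.* The new rule strictly shrinks $R_\alpha$, because $\alpha$ ends in a closure of exactly its price. It enlarges the result of no word, legal or not. The number of rounds is thus at most $|\Gamma|$ times the number of words, plus one.

*Proof of (b).* Suppose that $R$ is won and no member of $\mathcal F$ is small. A legal word can be settled by appending at most $u$ closures: keep applying $C_z$ with $z$ the current value of $w-f$, until this value stops growing. Settle the empty word in this way.

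Given a settled $\alpha$ with $Y=R_\alpha$ won, apply Lemma 3.10. We are done unless $Y$ has a winning move $x$ in some tail $i$. This $x$ is eligible. Let $z$ be the least $e(Y,y)$ over eligible points $y$ of that tail at least as near to the special point as $x$. Then $f(Y)+z\le w$, and $J_{i,z}(Y)=Y^{x^*}$ for some $x^*$ at least as near as $x$.

Every $y$ between $x$ and $x^*$ is eligible and satisfies
$$f(Y^y)=e(Y,y)+|B(\partial Y^y)\cap B(\partial Y)|.$$
The first term is least at $x^*$. So is the second, since it counts the $v\in B(\partial Y)$ for which $\Gamma_v$ meets $Y^y\cup\partial Y^y$. Thus $Y^{x^*}$ dominates the won set $Y^x$, and is won.

Append $J_{i,z}$ to $\alpha$ and settle, obtaining $\beta$ with $R_\beta$ won and strictly smaller than $R_\alpha$. As the algorithm has stopped, (6) fails, so $f(R_\beta)>f(R_\alpha)$. Repeating this $u$ times uses at most $u+u(u+1)<(u+1)^2$ operators and produces $u+1$ distinct values of $f$. Only $u$ values are possible, so the required move is found earlier. ∎

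**Theorem 3.3.** *Given a DAG with $k$ marriages, the treewidth of its moral graph can be computed in time $F(k)n^{O(1)}$ for a computable $F$.*

*Proof.* Define a recursive test for connected sets $R$ with $f(R)\le w$. If $R$ has no special point, accept exactly when the table says that it is won. Otherwise compute $\mathcal F$ by Lemma 3.11. Accept if a member is small. Also accept if a member $Y$ has a canonical point $x$ outside its tails such that $b(\partial Y+x)\le w$ and the test accepts all components of $Y-x$. Otherwise reject.

Each recursive call loses a special point or a whole segment, so the depth is $O(k)$. Every point has degree $O(k)$, so by Lemmas 3.8 and 3.11 the branching is bounded in terms of $k$. By induction, using Lemmas 3.6 and 3.11, the test accepts every won set and no big set. Therefore $G_0$ has treewidth less than $w$ exactly when, for every $\kappa\in T$, the test accepts all components of $\Gamma-\kappa$. Try all $w\le n$. ∎

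**Corollary 3.1.** *For graphs that can be made chordal by deleting $k$ edges, treewidth is fixed-parameter tractable in $k$. Minimum fill-in is W[$t$]-hard for every $t$, and under ETH it cannot be solved in time $F(k)n^{o(k)}$ for any computable $F$.*

*Proof.* Finding the edges is fixed-parameter tractable (Cao and Marx, 2016). Orient the remaining chordal graph against a perfect elimination ordering, which creates no marriage. Give the ends of each deleted edge a new common child. The moral graph is the input graph with at most $k$ simplicial vertices of degree two added. Unless the input is a forest, the treewidth is unchanged, and Theorem 3.3 applies.

For the lower bound, the graph of Section 3.1 becomes chordal when the $2r$ edges $a_i'a_{i+1}$ and $s_ia_{i+1}$ are deleted. ∎

### 3.3 Total states

We return to the graph $G$ built by S1–S4 and to the notation of Section 3.1. Along a safe path the cliques shrink so quickly that each has more states than all later ones together. No later saving can then pay for one extra node in a clique.

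For an ideal $X$, put
$$S(X)=N(W\setminus X)=X\cup\{p\in P\mid I(p)\not\subseteq X\}.$$
If $|X|=t<\nu$, then (1) gives
$$|S(X)|=\sigma_t+Lg(X),\qquad\text{where }\sigma_t=t+|Z|+\rho(\nu)-\rho(t).\tag{7}$$
Define $\delta_\nu=2^{|W|}$ and $\delta_t=2^{\sigma_t+1}+\delta_{t+1}$. We have $\sigma_{\nu-1}>|W|$, and consecutive values of $\sigma_t$ decrease by at least $M-1\ge2$. Downward induction gives
$$\delta_{t+1}<2^{\sigma_t}\quad\text{and}\quad\delta_t<2^{\sigma_t+2}\qquad(0\le t<\nu).\tag{8}$$

**Lemma 3.12.** *A safe path exists if and only if $G$ has a triangulation with at most $\delta_0$ total states.*

*Proof.* Take the triangulation of a safe path. In a clique that meets $P$, choose $p\in P$ with the smallest neighbourhood in $Q$, say $X_{t+1}$. The clique lies in $S(X_t)\cup X_{t+1}$, which is itself a clique and has size $\sigma_t+1$. Every maximal clique is therefore one of these sets or $W$, and the total is at most $\delta_0$.

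For the converse, call an ideal $X$ *cheap* if $G[(W\setminus X)\cup S(X)]$ has a tree decomposition of cost at most $\delta_{|X|}$ with a bag containing $S(X)$. The empty ideal is cheap, because $S(\emptyset)=P$ is a clique. It suffices to show that a cheap ideal $X$ of size $t<\nu$ has $g(X)=0$ and extends to a cheap ideal of size $t+1$.

Put $C=W\setminus X$. The tips form a cycle, and every other vertex of $C$ has two neighbours on it. So $G[C]$ is 2-connected. The bags that meet $C$ form a subtree, and every vertex of $S(X)$ occurs in one of them. By the Helly property, some bag contains $S(X)$ and a vertex $v\in C$. By (8), this bag has at most $\sigma_t+1$ vertices. Hence $g(X)=0$ by (7), and the bag is exactly $S(X)+v$.

Remove this bag from the tree. Since $C'=C-v$ is connected, all bags that meet it lie in one remaining branch. The cost of the branch is at most $\delta_t-2^{\sigma_t+1}=\delta_{t+1}$. Each vertex of $N(C')$ occurs both in the branch and in the removed bag, so the bag of the branch next to the removed one contains $N(C')$. By (8), $|N(C')|<\sigma_t=|S(X)|$.

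Thus some vertex of $S(X)$ has $v$ as its only neighbour in $C$. Each vertex of $X$ is adjacent to two tips, so this vertex is some $p\in P$ with $I(p)\setminus X=\{v\}$. It follows that $X+v=X\cup I(p)$ is an ideal and that $N(C')=S(X+v)$. Restricting the branch to $C'\cup N(C')$ shows that $X+v$ is cheap. ∎

**Theorem 3.4.** *Parameterized by the number $k$ of marriages of a given DAG with binary variables, the total states problem for its moral graph is W[$t$]-hard for every $t$. Under ETH it cannot be solved in time $F(k)n^{o(k)}$ for any computable $F$.*

*Proof.* The threshold $\delta_0$ has polynomially many bits and is computed from the instance in polynomial time. Apply Lemmas 3.2, 3.3 and 3.12. ∎

## 4 Conclusion

Unless P = NP, the hardness of moral graph triangulation cannot be strengthened to any fixed number of marriages. For fill-in and for total states with binary variables, the exponent of $n$ must nevertheless grow linearly with that number under ETH. For treewidth it need not grow at all.

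Two limitations remain. The dependence on $k$ in Theorem 3.3 is very large, so the theorem classifies the problem without giving a practical algorithm. The hard networks have large parent sets, so the lower bounds concern the size of the graph and do not apply to running times measured in the size of explicit probability tables.
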